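\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[noabbrev,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}

\title{\bf Model-free Sign Estimation under Strong and Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sort, Select, Estimate (SSE) method of Loper and Regier infers the signs of $n$ treatment effects from the agreement between replicates. Its error guarantee is asymptotic and requires weak dependence within a replicate, a condition that batch effects can violate. In this article, we determine how much dependence can be allowed. We prove a finite-sample error bound for SSE at every strength of dependence, and show that no rule of comparable power improves it by more than a constant factor. A necessary and sufficient condition for asymptotic control follows: the variance of an average of $k$ sign disagreements, previously assumed to be $O(1/k)$, may decay as slowly as $(\log k)^{-a}$ if and only if $a>1$. We then give a method that controls error in finite samples with no condition on dependence within replicates. It is first-order optimal for each joint distribution of the signs, with remainder terms free of $n$. For a rule that thresholds the SSE ordering, order $\log\log n$ replicates are necessary and sufficient to dispense with the dependence condition, and we find the exact constant.
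\end{abstract}

\section{Introduction}

Consider a screening that measures treatment effects $\theta_1,\ldots,\theta_n$ in $R$ independent replicates, with $n$ far larger than $R$. The goal is to report signs for many of the effects while keeping the proportion of wrong signs, or type S errors \citep{gelman}, below a target $\beta$. \citet{loper} pursue this goal under the assumption that measurements are $q$-faithful, meaning that each has the correct sign with probability at least $q$. Their SSE method takes an ordering and proposed signs from one replicate. It reports the longest initial segment on which a second, validation replicate disagrees at a rate of at most $\beta q$.

Their main theorem states that the type S error proportion of SSE asymptotically stays below the target. It assumes that a population version of the number of discoveries diverges, and that the average of any $k$ disagreement indicators has variance $O(1/k)$. The second assumption is restrictive. It fails whenever a batch effect induces a fixed positive covariance among a growing number of indicators, and it is hard to check with few replicates.

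In this article, we first replace that assumption by the weakest one of its kind (\cref{sec:strong}). Suppose there are $m=R-1$ validation replicates, and averages of $k$ indicators have variance at most $v(k)$. When at least $N$ discoveries are available, the worst-case probability of exceeding the target by a fixed margin has order
\[
\min\left\{1,\ \int_{\beta N}^{n}v(x)^m\,\frac{dx}{x}\right\}.
\]
SSE attains this order, and the lower bound applies to every selection rule of comparable power. The theorem of \citet{loper} follows by taking $m=1$ and $v(x)=O(1/x)$ and letting $N\to\infty$.

We then remove the assumption altogether (\cref{sec:arbitrary}). We introduce a method called Sort, Certify, Estimate (SCE; \cref{sec:method}). For every $n$ and $m$, and any dependence within replicates, its type S error proportion exceeds $\beta$ with probability at most a chosen $\alpha$. SCE adapts to the dependence actually present. Apart from an additive $\log\log n$ and lower-order terms, it needs no more information than a test designed with knowledge of the joint distribution. We show that the $\log\log n$ term is unavoidable, with its coefficient. The main tool is an exponential inequality for empirical likelihood that does not depend on the number of constraints, obtained by allowing a small fraction of them to be violated.

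\Cref{sec:example} works through an example, and \cref{sec:discussion} describes limitations. Proofs are in \cref{apdx:proofs}.

\section{Related work}
\label{sec:related}

Finite-sample guarantees for rules resembling SSE have mostly relied on independence. The Selective SeqStep+ procedure of \citet{barber} controls the false discovery rate when null signs are independent coin flips. \citet{katsevich} and \citet{luo} control the false discovery proportion in that setting. An earlier version of \citet{loper} gives simultaneous bounds when the experiment divides into known independent modules.

\citet{li} study Selective SeqStep+ under dependence. \citet{zhang} shows that mirror and knockoff+ thresholds can fail badly under dependence, proves an impossibility result for monotone rules based on the two tail counts, and gives repairs that use information about the joint law of the signs. Our lower bounds give the exact strength of dependence at which failure begins, and they are not restricted to rules based on counts. Our repair uses replication in place of knowledge of the joint law.

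\citet{lyons} proves a strong law for bounded variables whose $k$th average has variance $v(k)$ with $\sum_k v(k)/k<\infty$, and \citet{fan} apply it to false discovery proportions. Our upper bound for SSE adapts the idea behind that law, namely that averages of bounded variables change slowly. What we add is its form for $m$ replicates and a matching lower bound over all selection rules.

The procedures of \citet{by} and \citet{wang} allow arbitrary dependence. Applied to the signs of the validation replicates, their unweighted forms can make $k$ discoveries only if $(1-q)^m\leq\beta k/n$. They therefore need order $\log(n/k)$ replicates. Simultaneous guarantees of the type we prove go back to \citet{genovese} and \citet{goeman}.

The SCE statistic is an empirical likelihood ratio \citep{owen}, in the form used for bounded means by \citet{honda}. Such statistics are dual to portfolio problems. They have been calibrated by mixture arguments in the manner of \citet{cover}; see \citet{agrawal} and \citet{orabona}. The resulting thresholds grow with the number of constraints, which here may be of order $n$. To avoid this growth we cap the portfolio weights, as in the minimax proof of the hard-core lemma \citep{impagliazzo}, and we combine Maurey's sampling argument \citep{pisier} with Laplace's add-one rule.

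\section{The SSE and SCE methods}
\label{sec:method}

\subsection{Input}

The input consists of independent replicates $\boldsymbol X^{(1)},\ldots,\boldsymbol X^{(m+1)}\in\mathbb R^n$, a faithfulness $q\in(0,1)$, and a target $\beta\in(0,1)$. Write $p=1-q$, $\kappa=q/p$, and $[k]=\{1,\ldots,k\}$. The maximum of an empty set of indices is zero.

Like \citet{loper}, we condition on the proposal replicate $\boldsymbol X^{(1)}$. We number the parameters in descending order of $|X_i^{(1)}|$ and set $\hat y_i=\sign(X_i^{(1)})$. The unknown set of errors and the type S error proportion of $S\subset[n]$ are
\[
H=\{i:\hat y_i\neq\sign(\theta_i)\},\qquad V(S)=\frac{|S\cap H|}{\max(|S|,1)}.
\]
For $r\in[m]$, let $D_{ri}=\mathbb I(\sign(X_i^{(r+1)})\neq\hat y_i)$, let $\boldsymbol D_r=(D_{r1},\ldots,D_{rn})$, and let $U_{rk}=k^{-1}\sum_{i\leq k}D_{ri}$.

\begin{definition}
A model consists of parameters, proposal measurements, and distributions for $m$ independent validation replicates whose entries are $q$-faithful. A selection rule is a possibly randomized map from the measurements to a set $\hat S$, for which the signs $\hat y_i$ are reported. A cutoff rule is a selection rule whose output always has the form $[k]$.
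\end{definition}

Our upper bounds use faithfulness only through the consequence
\begin{equation}\label{eq:faithful}
\E D_{ri}\geq q\qquad\text{for all } i\in H,\ r\in[m].
\end{equation}
To measure power, fix $\delta\in(0,\beta q)$, put $u=\beta q-\delta$, and define
\[
N_*=\max\{k\leq n:\ \E U_{rk}\leq u\text{ for all }r\}.
\]
For $m=1$, this is the quantity that \citet{loper} assume to diverge.

\subsection{Inner workings}

SSE selects $[k^*]$, where
\[
k^*=\max\{k\leq n:\ U_{rk}\leq\beta q\text{ for all }r\}.
\]
For $m=1$ this is the original method. For $m>1$ we keep the validation replicates separate, because averaging can destroy faithfulness. For instance, a measurement equally likely to be $1$ or $-2$ is $1/2$-faithful for a positive parameter, but the mean of two independent copies is positive with probability $1/4$.

SCE asks how far the observed replicates lie from any distribution under which a set could contain too many errors.

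\begin{definition}
For a distribution $Q$ on $\{0,1\}^n$, let $H(Q)=\{i:Q(x_i=1)\geq q\}$. For a distribution $P$ on $\{0,1\}^n$, a nonempty $S\subset[n]$, and $b\in(0,1)$, the sign information is
\[
I(P;S,b)=\min\{\KL(P\|Q):\ |S\cap H(Q)|>b|S|\}.
\]
\end{definition}

Let $\delta_x$ be the point mass at $x$ and $\boldsymbol 1$ the vector of ones. The distribution $pP+q\delta_{\boldsymbol 1}$ is feasible, so $I\leq\log(1/p)$. The minimum is attained because the feasible set is a finite union of compact sets. We write $\kl(a,b)$ for the divergence between Bernoulli distributions with means $a$ and $b$.

SCE takes two further inputs, a level $\alpha\in(0,1)$ and a tolerance $\eps\in(0,\beta/2)$. Let $\hat P=m^{-1}\sum_r\delta_{\boldsymbol D_r}$ and $J_n=1+\lceil\log_2n\rceil$.

\begin{definition}
A nonempty set $S$ is certified if $m\,I(\hat P;S,\beta-\eps)>t(S)$, where
\begin{equation}\label{eq:threshold}
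t(S)=\log\frac{J_n\,d(d+1)}{\alpha}+2\sqrt{\kappa m\log(1+2^d)},\qquad
d=\left\lceil\log_2\frac{2\max S}{\eps|S|}\right\rceil .
\end{equation}
\end{definition}

For $S=[k]$, the integer $d=\lceil\log_2(2/\eps)\rceil$ depends on neither $k$ nor $n$.

\begin{algorithm}[h]
\caption{Sort, Certify, Estimate (SCE).}
\begin{algorithmic}[1]
\State Number the parameters in descending order of $|X_i^{(1)}|$
\State $\hat P\gets$ the empirical distribution of $\boldsymbol D_1,\ldots,\boldsymbol D_m$
\State $\hat k\gets\max\{k:\ m\,I(\hat P;[k],\beta-\eps)>t([k])\}$
\State \Return $[\hat k]$ and $(\hat y_i)_{i\leq\hat k}$
\end{algorithmic}
\end{algorithm}

\section{Analysis of error control}
\label{sec:analysis}

\subsection{SSE under strong dependence}
\label{sec:strong}

We begin by quantifying dependence.

\begin{definition}
An envelope is a nonincreasing function $v:(0,\infty)\to(0,1]$ such that $v(1)=1$ and $xv(x)$ is nondecreasing. A model has envelope $v$ if
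\[
\mathrm{var}\Big(\frac1{|T|}\sum_{i\in T}D_{ri}\Big)\leq v(|T|)\qquad\text{for all }r\text{ and all nonempty finite }T.
\]
\end{definition}

The condition of \citet{loper} is $\sum_{i\neq j\in T}\mathrm{cov}(D_{1i},D_{1j})\leq c|T|$, which gives the envelope $\min\{1,(c+1)/x\}$. At the other extreme, every model has envelope $v\equiv1$. Throughout this subsection, fix $\gamma\in(\beta,1)$ and set
\[
\tau=1-\frac\beta\gamma,\qquad \Psi(N,n)=\int_{\beta N}^nv(x)^m\,\frac{dx}x.
\]

\begin{theorem}\label{thm:upper}
In every model with envelope $v$, and for every $N\in[n]$, SSE satisfies
\[
\Pp\big(k^*\geq N,\ V([k^*])>\gamma\big)\leq\frac2\tau\left(\frac2{q\tau}\right)^{2m}\Psi(N,n).
\]
If $N_*\geq1$, then also $\Pp(k^*<N_*)\leq m\,v(N_*)/\delta^2$.
\end{theorem}

If the output is discarded whenever $k^*<N$, the first bound becomes an unconditional finite-sample guarantee, with no hypothesis on $N_*$. We next show that this guarantee has the best possible order.

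\begin{theorem}\label{thm:lower}
Fix an envelope $v$ and integers $L>\max\{1/u,1/(1-\gamma)\}$, $N\geq1$, and $n\geq LN$. Let $\mathcal M$ be the class of models with envelope $v$ and $N_*\geq N$. Suppose a selection rule satisfies $\Pp(|\hat S|\geq N_*)\geq\pi$ throughout $\mathcal M$. Then, in some model in $\mathcal M$,
\[
\Pp\big(V(\hat S)>\gamma\big)\geq\frac{\pi^2\lambda}{1+\lambda},
\qquad\text{where}\quad
\lambda=\sum_{j\geq1:\,NL^j\leq n}\big(p\,v(NL^j)\big)^m\geq\frac12\left(\frac{p\beta}L\right)^m\Psi(N,n).
\]
\end{theorem}

Suppose $m\,v(N)\leq\delta^2/2$ and $n\geq LN$. By the two theorems, among rules that reach $N_*$ discoveries with probability at least $1/2$, the minimax exceedance probability over $\mathcal M$ has order $\min\{1,\Psi(N,n)\}$. The implied constants do not depend on $v$, $N$, or $n$.

We now return to the asymptotic setting of \citet{loper}. There the parameters and measurements form infinite sequences, and $V_n$ is the type S error proportion of SSE applied to the first $n$ entries.

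\begin{corollary}\label{cor:iff}
Fix $m$ and an envelope $v$. If $\int_1^\infty v(x)^m\,dx/x<\infty$, then $\Pp(V_n>\gamma)\to0$ in every infinite model with envelope $v$ and $N_*\to\infty$. If the integral diverges, then some such model has $\limsup_n\Pp(V_n>\gamma)=1$.
\end{corollary}

\begin{remark}
For $a>0$, consider the envelope $v(x)=(1+a^{-1}\log x)^{-a}$, $x\geq1$. Asymptotic control holds if and only if $ma>1$. With two replicates, the unmodified SSE method thus tolerates variances of order $(\log k)^{-1.01}$, but not $(\log k)^{-1}$.
\end{remark}

\subsection{SCE under arbitrary dependence}
\label{sec:arbitrary}

To analyze SCE, we first express the sign information through a betting problem. For $x\in\{0,1\}^n$, let $a_i(x)=1-x_i$ for $i\in[n]$, and let $a_0(x)=p$. For $G\subset[n]$ and $\ell>0$, let $\mathcal W_\ell(G)$ be the set of probability vectors $w$ on $G\cup\{0\}$ with $w_i\leq1/\ell$ for all $i\in G$. The weight $w_0$ is not capped. Define
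\[
f_w(x)=\frac1p\sum_{i\in G\cup\{0\}}w_ia_i(x),\qquad
\Gamma_\ell(P,G)=\max_{w\in\mathcal W_\ell(G)}\E_P\log f_w .
\]
The first lemma shows that the cap costs at most $\ell$ constraints.

\begin{lemma}\label{lem:dual}
Let $P$ be any distribution on $\{0,1\}^n$.
\begin{enumerate}
\item[(a)] Every $Q$ with $G\subset H(Q)$ satisfies $\KL(P\|Q)\geq\Gamma_\ell(P,G)$.
\item[(b)] Some $Q$ with $|G\setminus H(Q)|\leq\ell$ satisfies $\KL(P\|Q)\leq\Gamma_\ell(P,G)$.
\end{enumerate}
\end{lemma}

In exchange, the size of $G$ enters our deviation bounds only through $|G|/\ell$.

\begin{lemma}\label{lem:free}
Fix $G\subset[n]$ and $\ell>0$, and let $M=\log(1+|G|/\ell)$.
\begin{enumerate}
\item[(a)] If $G\subset H$, then $\E\exp\{m\Gamma_\ell(\hat P,G)\}\leq\exp(2\sqrt{\kappa mM})$.
\item[(b)] Suppose $\boldsymbol D_1,\ldots,\boldsymbol D_m$ have common distribution $P$. Fix an integer $s\geq1$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every $G'\subset G$ satisfies
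\[
\Gamma_\ell(\hat P,G')\geq\Gamma_\ell(P,G')-\frac\kappa{s+1}-\log(s+1)\sqrt{\frac{sM+\log(1/\eta)}{2m}}.
\]
\end{enumerate}
\end{lemma}

These lemmas yield error control with no envelope, no margin above $\beta$, and no limit in $n$.

\begin{theorem}\label{thm:valid}
For all $n$ and $m$, and in every model,
\[
\Pp\big(V(S)\leq\beta\text{ for every certified }S\subset[n]\big)\geq1-\alpha.
\]
In particular, SCE satisfies $\Pp(V([\hat k])>\beta)\leq\alpha$.
\end{theorem}

\begin{remark}
The guarantee covers all subsets at once. A user may therefore choose a set after inspecting the validation measurements, provided that it is certified. The replicates need not be identically distributed.
\end{remark}

We next show that the sign information determines what can be certified, for each distribution separately. Let $\sigma^2=1+\log^2p$.

\begin{theorem}\label{thm:instance}
Consider a model with identically distributed validation replicates, and let $P$ be the distribution of $\boldsymbol D_1$. Fix a nonempty $S\subset[n]$ and $\eta\in(0,1)$.
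\begin{enumerate}
\item[(a)] The set $S$ is certified with probability at least $1-\eta$ if
\[
m\,I(P;S,\beta-2\eps)>t(S)+\Delta,\qquad
\Delta=m^{2/3}\left\{\kappa+\log(m+1)\sqrt{\log\frac{1+1/\eps}\eta}\right\}.
\]
\item[(b)] Suppose $q\leq1/2$ and the measurements are nonzero. Consider any test based on the measurements that declares ``$V(S)\leq\beta$'' with probability at most $\alpha$ in every model with identically distributed validation replicates and $V(S)>\beta$. If it makes this declaration with probability at least $1/4$ in the given model, then
\[
m\,I(P;S,\beta)\geq\log\frac1{8\alpha}-\sigma\sqrt{8m}.
\]
\end{enumerate}
\end{theorem}

For an initial segment, and fixed $q$, $\eps$, and $\eta$, the two conditions read
\begin{align*}
m\,I(P;[k],\beta-2\eps)&>\log(1/\alpha)+\log\log n+o(m)&&\text{(sufficient for SCE)},\\
m\,I(P;[k],\beta)&\geq\log(1/\alpha)-o(m)&&\text{(necessary for any test)}.
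\end{align*}
The remainders are uniform in $P$, $k$, and $n\geq3$. They are still $o(m)$ if $\eps=1/m$. The test in part (b) may be tailored to $P$ and $S$, and it may use the magnitudes of the validation measurements.

Our last theorem shows that the term $\log\log n$ cannot be avoided when the cutoff is unknown. It gives the number of replicates needed to retain the $N_*$ discoveries of SSE once the dependence condition is dropped.

\begin{theorem}\label{thm:minimax}
Fix $q\leq1/2$, $\beta$, $u\in(0,\beta q)$, and $\eta\in(0,1/2]$. Let $\alpha\in(0,1/4]$, possibly depending on $n$. Let $m_n$ be the smallest $m$ for which some cutoff rule satisfies
\[
\Pp(V(\hat S)>\beta)\leq\alpha\qquad\text{and}\qquad\Pp(|\hat S|\geq N_*)\geq1-\eta
\]
in every model with identically distributed validation replicates. Then, as $n\to\infty$,
\[
m_n=(1+o(1))\,\frac{\log\log n+\log(1/\alpha)}{\kl(u/\beta,\,q)}.
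\]
SCE with a small enough fixed $\eps$ attains this value to within any factor greater than one.
\end{theorem}

\begin{remark}
The order $\log\log n$ is necessary for general selection rules as well. With $v\equiv1$ and $N=1$, \cref{thm:lower} has $\lambda=p^m\lfloor\log_Ln\rfloor$. For fixed $\alpha<\pi^2$, this forces $m\geq\log\log n/\log(1/p)-O(1)$.
\end{remark}

\begin{remark}\label{rem:simple}
A simpler cutoff rule is preferable for small $m$, although it does not adapt to $P$. Let $z=\beta/(\beta-\eps)$, $K=1+\log_zn$, and $\bar U_k=m^{-1}\sum_rU_{rk}$. Select the largest $k$ for which $\bar U_k<(\beta-\eps)q$ and $m\,\kl(\bar U_k/(\beta-\eps),q)>\log(K/\alpha)$.

To see that this rule is valid, suppose $V([k])>\beta$. Then some $h=\lceil z^j\rceil$, $j\geq0$, satisfies $(\beta-\eps)k<h\leq|H\cap[k]|$. The disagreement rate on the first $h$ elements of $H$, averaged over replicates, is at most $\bar U_k/(\beta-\eps)$, while its expectation is at least $q$. Hoeffding's inequality in its relative entropy form, with a union bound over at most $K$ values of $h$, gives $\Pp(V(\hat S)>\beta)\leq\alpha$.
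\end{remark}

\section{An example}
\label{sec:example}

Let $q\leq1/2$. Suppose that every proposed sign is correct and that each validation measurement disagrees with probability $a\in(0,q)$. We compare two dependence structures with these marginals.

\paragraph{A common batch effect.} If all entries of $\boldsymbol D_r$ are equal, then $I(P;S,b)=\kl(a,q)$. The upper bound comes from raising the common probability to $q$. The lower bound comes from applying the data-processing inequality to one coordinate in $H(Q)$.

\paragraph{Independent noise.} If the entries are independent, then $I(P;S,b)\to\log\{(1-a)/p\}$ as $|S|\to\infty$. For the upper bound, take $Q=zP+(1-z)\delta_{\boldsymbol 1}$ with $z=p/(1-a)$. For the lower bound, apply \cref{lem:dual}(a) to $G=S\cap H(Q)$ with $\ell=|G|$, giving weight $w_0>0$ to index $0$ and equal weights to $G$. By the law of large numbers, $\E_P\log f_w\to\log\{w_0+(1-w_0)(1-a)/p\}$. Then let $w_0\downarrow0$.

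\paragraph{Results.} For $q=1/2$ and $a=0.4$, the two values are about $0.020$ and $0.182$. To first order, SCE needs nine times fewer replicates in the second case, without being told which case it faces. In both cases it eventually certifies all $n$ signs at target $\beta=0.1$, although $N_*=0$.

\section{Discussion}
\label{sec:discussion}

We have found the weakest variance condition under which SSE controls type S error, and the number of replicates needed to do without any such condition. The results have three limitations.

First, SCE is optimal only to first order in $m$. With $q=1/2$, $n=10^6$, $\alpha=0.05$, $\beta=0.1$, and $\eps=0.04$, it cannot certify any set until $m$ is about $60$. The rule of \cref{rem:simple} can make discoveries from $m=10$. With two or three replicates, \cref{thm:lower} shows that some restriction on dependence is needed, and \cref{thm:upper} is the relevant guarantee. We do not claim that its constant is sharp.

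Second, the lower bounds in \cref{thm:lower,thm:minimax} use orderings in which a reliable stretch of parameters follows an unreliable one. Unreliable leading stretches do occur: in one dataset of \citet{loper}, disagreement is highest among the largest proposals. If they can be ruled out, step-down rules such as that of \citet{luo} need not search over scales.

Third, the optimization that defines the sign information is not convex. It suffices to consider $Q$ supported on $\boldsymbol D_1,\ldots,\boldsymbol D_m$ and $\boldsymbol 1$, so the problem has dimension at most $m$. We do not give an algorithm that is polynomial in $m$.

\appendix

\section{Proofs}
\label{apdx:proofs}

\subsection{Results on SSE}

\begin{proof}[Proof of \cref{thm:upper}]
For $0<x\leq|H|$, let $Y_r(x)$ be the average of $D_{ri}$ over the first $\lceil x\rceil$ elements of $H$. Let $A_x$ be the event that $Y_r(x)\leq q(1-\tau/2)$ for all $r$, and let $A_x$ be empty for $x>|H|$. By \eqref{eq:faithful}, Chebyshev's inequality, and the independence of the replicates,
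\[
\Pp(A_x)\leq\left(\frac{4v(x)}{q^2\tau^2}\right)^m .
\]

Suppose that $k^*\geq N$ and $h=|H\cap[k^*]|>\gamma k^*$. Then $Y_r(h)\leq k^*U_{rk^*}/h<q(1-\tau)$ for every $r$. Hence, for every $x\in[(1-\tau/2)h,h]$,
\[
Y_r(x)\leq\frac hxY_r(h)\leq\frac{q(1-\tau)}{1-\tau/2}\leq q(1-\tau/2).
\]
This interval of values of $x$ lies in $[\beta N,n]$, because $(1-\tau/2)\gamma\geq\beta$. Its measure under $dx/x$ is at least $\tau/2$. It follows that $\int_{\beta N}^n\mathbb I(A_x)\,dx/x\geq\tau/2$. Markov's inequality and Fubini's theorem give the first claim.

If $k^*<N_*$, then $U_{rN_*}>\beta q\geq\E U_{rN_*}+\delta$ for some $r$. Chebyshev's inequality and a union bound give the second claim.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
Take $X_i^{(1)}=1/i$ and validation measurements $1-2D_{ri}$. Let $J=\lfloor\log_L(n/N)\rfloor\geq1$. Partition $[n]$ into $B_0=[N]$ and $B_j=(NL^{j-1},NL^j]\cap[n]$ for $1\leq j\leq J+1$. Blocks are generated independently across $j$ and $r$, and they are of two kinds.

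In a \emph{clean} block, $\theta_i=1$ and $D_{ri}=0$. In a \emph{contaminated} block $B_j$, $\theta_i=-1$. With probability $z_j=p\,v(NL^j)$, all of its indicators are zero. Otherwise they are independent Bernoulli variables with mean $q/(1-z_j)\leq1$. Each indicator of a contaminated block has mean $q$, so both kinds are $q$-faithful.

Every assignment of kinds to blocks has envelope $v$. Indeed, two distinct indicators in a contaminated $B_j$ have covariance $q^2z_j/(1-z_j)\leq pq\,v(NL^j)$. Let $T_j=T\cap B_j$. Summing over nonempty $T_j$ and using both monotonicity properties of $v$,
\[
\mathrm{var}\Big(\sum_{i\in T}D_{ri}\Big)\leq pq|T|+pq\sum_j|T_j|^2v(|T_j|)\leq2pq|T|^2v(|T|)\leq|T|^2v(|T|).
\]

Let $\Pp$ refer to the model in which only $B_0$ is clean. It belongs to $\mathcal M$. On the event $E=\{|\hat S|\geq LN\}$, it has $V(\hat S)\geq1-1/L>\gamma$.

For $j\in[J]$, let $F_j$ be the event that the all-zero branch is taken for $B_j$ in all $m$ replicates. These events are independent, with $\Pp(F_j)=z_j^m$. Given $F_j$, the measurements are distributed as in the model in which $B_0$ and $B_j$ are clean. That model has $U_{r,NL^j}\leq1/L<u$, so it has $N_*\geq NL^j$ and belongs to $\mathcal M$. Therefore $\Pp(E\mid F_j)\geq\pi$. With $W=\sum_{j\leq J}\mathbb I(F_j)$, the Cauchy--Schwarz inequality gives
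\[
\pi^2\lambda^2\leq\big(\E[W\,\mathbb I(E)]\big)^2\leq\E[W^2]\,\Pp(E)\leq(\lambda+\lambda^2)\,\Pp(E).
\]

It remains to compare $\lambda$ with $\Psi$. For $x\leq LN$ we have $v(x)\leq(LN/x)v(LN)$. Splitting the integral at the points $NL^j$,
\[
\Psi(N,n)\leq(L/\beta)^mv(LN)^m+\log L\sum_{j=1}^Jv(NL^j)^m\leq2(L/\beta)^mp^{-m}\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{cor:iff}]
If the integral converges, then $v(x)\to0$. For each $n$, apply \cref{thm:upper} with $N=N_*$. Both bounds tend to zero.

If the integral diverges, use the blocks of the previous proof with $N=1$, continued indefinitely. Then $\sum_jz_j^m=\infty$. Choose $0=j_0<j_1<\cdots$ so that $\sum_{j_t<j<j_{t+1}}z_j^m\geq t$. Make the blocks $B_{j_t}$ clean and the rest contaminated. This model has envelope $v$, and $N_*\geq L^{j_t}$ whenever $n\geq L^{j_t}$. Thus $N_*\to\infty$.

Now take $n=L^{j_{t+1}-1}$. With probability at least $1-e^{-t}$, some $F_j$ with $j_t<j<j_{t+1}$ occurs. In that case $U_{r,L^j}\leq1/L<\beta q$ for every $r$, so $k^*\geq L^j$. All correct proposals in $[n]$ lie in $[L^{j_t}]$, so $V_n\geq1-1/L>\gamma$.
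\end{proof}

\subsection{Results on SCE}

\begin{proof}[Proof of \cref{lem:dual}]
For (a), we may assume $\KL(P\|Q)<\infty$. Since $G\subset H(Q)$, every $w\in\mathcal W_\ell(G)$ has $\E_Qf_w\leq1$. Jensen's inequality gives
\[
\E_P\log f_w-\KL(P\|Q)=\E_P\log(f_wQ/P)\leq\log\E_Qf_w\leq0.
\]

For (b), we use the first-order conditions for a log-optimal portfolio. A maximizer $w$ exists by compactness and upper semicontinuity. The choice $w_0=1$ has value zero, so $f_w>0$ on the support of $P$. Suppose that $i=0$, or that $i\in G$ and $w_i<1/\ell$. Let $e_i$ be the corresponding unit vector. Then $(1-z)w+ze_i\in\mathcal W_\ell(G)$ for small $z>0$, and differentiating at $z=0$ gives
\begin{equation}\label{eq:kkt}
\E_P[a_i/f_w]\leq p.
\end{equation}
For $i=0$, this says that the measure $P/f_w$ on the support of $P$ has mass at most one. Obtain $Q$ by adding the missing mass at $\boldsymbol 1$. Then $\KL(P\|Q)\leq\E_P\log f_w$. Since $a_i(\boldsymbol 1)=0$ for $i\in G$, \eqref{eq:kkt} shows that $i\in H(Q)$ whenever $w_i<1/\ell$. At most $\ell$ indices have $w_i=1/\ell$.
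\end{proof}

\begin{proof}[Proof of \cref{lem:free}]
The case $G=\emptyset$ is trivial, so assume $M>0$. For an integer $s\geq0$ and a tuple $\xi\in(G\cup\{0\})^s$, define
\[
g_\xi(x)=\log\frac{1+\sum_{j=1}^sa_{\xi_j}(x)}{(s+1)p}.
\]
The values of $g_\xi$ lie in an interval of length $\log(s+1)$.

For $w\in\mathcal W_\ell(G)$, let $\E_w$ denote expectation over $\xi\sim w^{\otimes s}$. Let $w'=(sp\,w+e_0)/(1+sp)$. If $w\in\mathcal W_\ell(G')$, then $w'\in\mathcal W_\ell(G')$. We claim that, for every $x$,
\begin{equation}\label{eq:sandwich}
\log f_w(x)\leq\E_wg_\xi(x)\leq\log f_{w'}(x)+\frac\kappa{s+1}.
\end{equation}
Put $a=pf_w(x)\in[0,1]$ and $Z=\sum_ja_{\xi_j}(x)$. The left inequality is trivial if $a=0$. Otherwise, the bound $z^y\leq1-y+yz$ for $y\in[0,1]$ gives
\[
\E_w\frac1{1+Z}=\int_0^1\E_wz^Z\,dz\leq\int_0^1(1-a+az)^s\,dz\leq\frac1{(s+1)a}.
\]
Jensen's inequality then gives $\E_w\log(1+Z)\geq\log\{(s+1)a\}$, which is the left inequality. The right inequality follows from $\E_w\log(1+Z)\leq\log(1+sa)$ and the identities
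\[
f_{w'}(x)=\frac{1+sa}{1+sp},\qquad\frac{1+sp}{(s+1)p}=1+\frac\kappa{s+1}.
\]

Let $\mu$ be the $s$-fold product of the measure that gives mass $1$ to index $0$ and mass $1/\ell$ to each $i\in G$. It has total mass $e^{sM}$, and $w^{\otimes s}\leq\mu$ for every $w\in\mathcal W_\ell(G)$. So, by Jensen's inequality, every real function $\phi$ on tuples satisfies
\begin{equation}\label{eq:dominate}
\sup_{w\in\mathcal W_\ell(G)}\exp\{\E_w\phi(\xi)\}\leq\sum_\xi\mu(\xi)e^{\phi(\xi)}.
\end{equation}

To prove (a), note that \eqref{eq:faithful} gives $\E e^{g_\xi(\boldsymbol D_r)}\leq1+\kappa/(s+1)$ for every $\xi$ and $r$. This uses only linearity of expectation, so it holds under any dependence within a replicate. Apply \eqref{eq:sandwich}, then \eqref{eq:dominate} with $\phi(\xi)=\sum_rg_\xi(\boldsymbol D_r)$, and then independence across replicates:
\[
\E e^{m\Gamma_\ell(\hat P,G)}\leq\sum_\xi\mu(\xi)\prod_{r=1}^m\E e^{g_\xi(\boldsymbol D_r)}\leq\exp\left(sM+\frac{\kappa m}{s+1}\right).
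\]
Taking $s=\lfloor\sqrt{\kappa m/M}\rfloor$ proves (a).

To prove (b), we use a PAC-Bayesian argument \citep[cf.][]{mcallester}. Let $Z_\xi=\E_Pg_\xi-\E_{\hat P}g_\xi$ and $c=\log(s+1)$. For fixed $z>0$, Hoeffding's lemma gives $\E e^{zZ_\xi}\leq e^{z^2c^2/(8m)}$. By \eqref{eq:dominate} and Markov's inequality, with probability at least $1-\eta$,
\[
\sup_{w\in\mathcal W_\ell(G)}\E_wZ_\xi\leq\frac{sM+\log(1/\eta)}z+\frac{zc^2}{8m}.
\]
The best choice of $z$ makes the right side equal to $\zeta=c\sqrt{(sM+\log(1/\eta))/(2m)}$. On this event, for every $G'\subset G$ and $w\in\mathcal W_\ell(G')$, \eqref{eq:sandwich} gives
\[
\Gamma_\ell(\hat P,G')+\frac\kappa{s+1}\geq\E_w\E_{\hat P}g_\xi\geq\E_w\E_Pg_\xi-\zeta\geq\E_P\log f_w-\zeta.
\]
Maximizing over $w$ proves (b).
\end{proof}

\begin{proof}[Proof of \cref{thm:valid}]
For $d\geq1$, let $t_d$ denote the threshold in \eqref{eq:threshold}. For $0\leq j<J_n$, let $G_j=H\cap[2^j]$. \Cref{lem:free}(a) and Markov's inequality give
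\[
\Pp\big(m\Gamma_{2^{j-d}}(\hat P,G_j)>t_d\big)\leq\frac\alpha{J_n\,d(d+1)}.
\]
These bounds sum to $\alpha$ over $j$ and $d$. Suppose that none of the events occurs, and let $S$ be any set with $V(S)>\beta$. Take $j=\lceil\log_2\max S\rceil$, and take $d$ as in \eqref{eq:threshold}. Then $S\cap H\subset G_j$ and $2^{j-d}\leq\eps|S|$. \Cref{lem:dual}(b), applied to $\hat P$, supplies a $Q$ with $m\KL(\hat P\|Q)\leq t_d$ and
\[
|S\cap H(Q)|\geq|S\cap H|-2^{j-d}>(\beta-\eps)|S|.
\]
Thus $m\,I(\hat P;S,\beta-\eps)\leq t(S)$, and $S$ is not certified.
\end{proof}

The remaining lower bounds use the following standard change of measure.

\begin{lemma}\label{lem:change}
Let $P$ and $Q$ be distributions on a common space with $dP/dQ\leq1/p$. Let $E$ be an event determined by $m$ independent draws and, possibly, independent randomization. If $P^m(E)\geq1/4$, then
\[
Q^m(E)\geq\tfrac18\exp\{-m\KL(P\|Q)-\sigma\sqrt{8m}\}.
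\]
\end{lemma}

\begin{proof}
Let $Z=dP/dQ$. Since $z\log^2z\leq1$ on $(0,1]$,
\[
\E_P\log^2Z\leq\log^2p+\E_Q[Z\log^2Z;\,0<Z<1]\leq\sigma^2.
\]
By Chebyshev's inequality, the log likelihood ratio of the $m$ draws exceeds $m\KL(P\|Q)+\sigma\sqrt{8m}$ with $P^m$-probability at most $1/8$. The rest of $E$ has $P^m$-probability at least $1/8$. Changing measure on that part gives the claim.
\end{proof}

\begin{proof}[Proof of \cref{thm:instance}]
For (a), apply \cref{lem:free}(b) with $G=S$, $\ell=\eps|S|$, and $s=\lfloor m^{1/3}\rfloor$. With probability at least $1-\eta$, we have $\Gamma_\ell(\hat P,G')\geq\Gamma_\ell(P,G')-\Delta/m$ for all $G'\subset S$. On this event, let $Q$ attain $I(\hat P;S,\beta-\eps)$, and put $G'=S\cap H(Q)$. By the two parts of \cref{lem:dual}, there is a $Q'$ with $|G'\setminus H(Q')|\leq\eps|S|$ and
\[
\KL(\hat P\|Q)\geq\Gamma_\ell(\hat P,G')\geq\Gamma_\ell(P,G')-\Delta/m\geq\KL(P\|Q')-\Delta/m.
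\]
Since $|S\cap H(Q')|>(\beta-2\eps)|S|$, it follows that
\[
m\,I(\hat P;S,\beta-\eps)\geq m\,I(P;S,\beta-2\eps)-\Delta>t(S).
\]

For (b), let $Q$ attain $I(P;S,\beta)$. For $x$ in the support of $P$, the distribution $Q_z=(1-z)Q+z(p\delta_x+q\delta_{\boldsymbol 1})$ has $H(Q_z)\supset H(Q)$, so it is feasible. The derivative of $\KL(P\|Q_z)$ at $z=0$ is therefore nonnegative. This derivative is at most $1-pP(x)/Q(x)$. Hence $P/Q\leq1/p$.

Construct a second model with the same proposals. For each validation replicate, draw $\boldsymbol D_r$ from $Q$. Then draw the measurements from their conditional distribution given $\boldsymbol D_r$ in the original model. If $P(\boldsymbol D_r)=0$, use the measurements $\hat y_i(1-2D_{ri})$. Set $\theta_i=-\hat y_i$ for $i\in H(Q)$ and $\theta_i=\hat y_i$ otherwise.

A measurement with $i\in H(Q)$ has the correct sign with probability at least $q$. Any other measurement has the correct sign with probability greater than $1-q\geq q$. So the second model is $q$-faithful, and it has $V(S)>\beta$. The likelihood ratio of one replicate between the two models is $(P/Q)(\boldsymbol D_r)$. \Cref{lem:change}, applied to the event of a declaration, gives $\alpha\geq\frac18\exp\{-mI(P;S,\beta)-\sigma\sqrt{8m}\}$.
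\end{proof}

\begin{proof}[Proof of \cref{thm:minimax}]
Write $\Lambda=\log\log n+\log(1/\alpha)$, which tends to infinity.

We first prove the upper bound. Fix $\eps$ so that $b=\beta-2\eps$ satisfies $u<bq$. \Cref{thm:valid} gives the error guarantee. For the power guarantee, we may assume $N_*\geq1$. Let $Q$ be feasible for $I(P;[N_*],b)$, and choose an index uniformly at random from $[N_*]\cap H(Q)$. The chosen coordinate has mean at least $q$ under $Q$, and at most $u/b$ under $P$. By the data-processing inequality and the monotonicity of $\kl$,
\[
I(P;[N_*],b)\geq\kl(u/b,q).
\]
Also $t([N_*])+\Delta=\Lambda+O(1)+o(m)$, uniformly over models. Fix $z>0$ and take $m=\lceil(1+z)\Lambda/\kl(u/b,q)\rceil$. For large $n$, \cref{thm:instance}(a) shows that $\hat k\geq N_*$ with probability at least $1-\eta$. Since $z$ and $\eps$ can be arbitrarily small, the upper bound follows.

We now prove the lower bound. Fix $a\in(0,u/\beta)$. Choose $b\in(\beta,1)$ and an integer $L$ such that
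\[
b-1/L>\beta\qquad\text{and}\qquad ab+2/L\leq u.
\]
Let $G=\{i\leq n:\lceil bi\rceil>\lceil b(i-1)\rceil\}$, so that $|G\cap[k]|=\lceil bk\rceil$. Let $J=\lfloor\log_Ln\rfloor$. Partition $[n]$ into $B_1=[L]$ and $B_j=(L^{j-1},L^j]\cap[n]$ for $2\leq j\leq J+1$. As before, take $X_i^{(1)}=1/i$ and validation measurements $1-2D_{ri}$.

In model $0$, indices outside $G$ have $\theta_i=1$ and $D_{ri}=0$. Indices in $G\cap B_j$ have $\theta_i=-1$ and share a single Bernoulli$(q)$ indicator, drawn independently across $j$ and $r$. For $j\in[J]$, model $j$ differs only on the nonempty set $G\cap B_j$, where $\theta_i=1$ and the shared indicator is Bernoulli$(a)$. All of these models are $q$-faithful, since $a<q\leq1/2$. Write $\Pp_j$ for probability in model $j$.

In model $j\geq1$,
\[
\E U_{r,L^j}\leq\frac{L^{j-1}+a\lceil bL^j\rceil}{L^j}\leq ab+\frac2L\leq u,
\]
so $N_*\geq L^j$. Moreover, $V([k])\geq b-1/L>\beta$ for every $k\geq L^{j+1}$. Consider any cutoff rule with the two required properties, and let $E_j=\{L^j\leq|\hat S|<L^{j+1}\}$. Then $\Pp_j(E_j)\geq1-\eta-\alpha\geq1/4$.

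The events $E_j$ are disjoint, and in model $0$ each of them implies $V(\hat S)\geq b>\beta$. For one replicate, the likelihood ratio of model $j$ to model $0$ is either $a/q$ or $(1-a)/p$, and the divergence is $\kl(a,q)$. \Cref{lem:change} therefore gives
\[
\alpha\geq\sum_{j=1}^J\Pp_0(E_j)\geq\frac J8\exp\{-m\,\kl(a,q)-\sigma\sqrt{8m}\}.
\]
Since $\log(J/\alpha)=\Lambda+O(1)$, we obtain $m\geq(1-o(1))\Lambda/\kl(a,q)$. Letting $a\uparrow u/\beta$ completes the proof.
\end{proof}

\end{document}
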